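# Dispersion with Boundaries: Approximation Factors between 5/6 and 7/8

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to place $k$ points in a polygonal region so that they are far from each other and from the boundary. For rectilinear regions with holes and $L_\infty$ distances, Baur and Fekete gave a $\frac23$ approximation algorithm and showed that factors above $\frac{13}{14}$ are NP-hard. We improve both bounds. We give a deterministic $\frac56$ approximation algorithm that is polynomial even when $k$ is written in binary, and we show that every fixed factor above $\frac78$ is NP-hard. In the same setting we obtain a polynomial-time approximation scheme when the region has $n$ vertices and $O(\log^2 n)$ holes. For arbitrary polygonal regions and Euclidean distances, we achieve a factor of $0.732$ in time polynomial in $k$ and the input size.

**Key Words.** Dispersion, Packing, Location problems, Linear programming, Bounds on approximation factors.

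## 1. Introduction: Dispersion with Boundaries

Facilities that are hazardous or unpleasant should be kept away from one another and from the land surrounding the available site. Baur and Fekete [4] model this by the following problem.

DISPERSION WITH BOUNDARIES
*Input:* A closed polygonal region $P$ with $n$ rational vertices, possibly with holes, and a positive integer $k$.
*Task:* Find $k$ points of $P$ whose distances from each other and from $\partial P$ are all at least $d$, with $d$ as large as possible.

We write $\mathrm{OPT}(P,k)$ for the optimal value. Distances are measured in the $L_\infty$ norm unless stated otherwise. A set is *$d$-separated* if its pairwise distances are at least $d$. The set of points of $P$ at distance at least $d$ from $\partial P$ is denoted by $P-d$, and a $d$-separated subset of $P-d$ is *$d$-dispersed*. Two points of $P-d$ at distance less than $d$ see each other, so geodesic distances lead to the same problem.

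If $d$ is fixed and the number of points is maximized, we get a square packing problem. This problem is NP-hard [9], even for simple polygons [1]. It can be approximated arbitrarily well by the shifting strategy of Hochbaum and Maass [11], and Browne et al. [7] recently did so in near-linear time. Such schemes give up a fraction of the points, whereas in a dispersion problem all $k$ points must be placed.

Baur and Fekete recover the lost points by reducing $d$ to $\frac23 d$. This gives their main result, a $\frac23$ approximation for rectilinear regions [4, Theorem 9]. They also rule out factors above $\frac{13}{14}$, unless P = NP [4, Theorem 1]. These are the bounds reported in later work [6], [8], and we know of no published improvement of either. For Euclidean distances, the closest result we know is the factor $\frac23$ of Benkert et al. [5] for the related problem of packing disks among fixed disks.

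Our algorithm loses no points in the first place. A linear program supplies random solutions on overlapping diagonal strips, such that each candidate position has the same probability in both strips containing it. Neighboring solutions are then joined by a local exchange whose expected gains and losses cancel. The use of strips goes back to [11], and making local distributions agree is familiar from the relaxations of Sherali and Adams [14]. Linear programming was applied to another dispersion problem by Dumitrescu and Jiang [8].

In Section 2 we show that no fixed factor above $\frac78$ can be achieved, unless P = NP. In Section 3 we present the $\frac56$ approximation for rectilinear regions. Section 4 treats arbitrary polygons, other norms, and rectilinear regions with few holes. The gap between $\frac56$ and $\frac78$ remains open.

## 2. An Upper Bound of 7/8 on Approximation Factors

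Like the reductions in [4] and [9], ours transmits choices along chains of conflicting positions. Our chains run diagonally, and they meet in a component that tolerates much smaller distances.

**Theorem 1.** *For every fixed $r>\frac78$, it is NP-hard to approximate dispersion with boundaries in the $L_\infty$ norm within a factor of $r$. This holds even if $P$ is a rectangle with congruent square holes and $k$ is polynomially bounded.*

We regard a set $K\subset\mathbb Z^2$ as a graph in which points at distance 1 are adjacent, and we write $\alpha(K)$ for its independence number. A lattice point at distance at least 2 from all points of $K$ is an *obstacle*. The *closure* $\overline K$ consists of the lattice points at distance at least 2 from all obstacles. Whether $p\in\overline K$ depends only on the points of $K$ within distance 2 of $p$.

### 2.1. Vertex Components

The *core* of a vertex component is
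$$\{(-2,2),(-2,1),(-1,1),(-1,0)\}\ \cup\ \bigl(\{0,1\}\times\{-1,0,1\}\bigr).$$
Its *ports* are $(-2,2)$, $(1,1)$ and $(1,-1)$. From each port, an *arm* may continue outward along the diagonal; see Figure 1. The first point of an arm is adjacent to its port and to no other point of the core.

```
  3    o  .  .  .  .  .  o
  2    .  P  .  .  .  o  .
  1    .  #  #  #  P  .  .
  0    .  .  #  #  #  .  .
 -1    .  .  .  #  P  .  .
 -2    .  .  .  .  .  o  .
 -3    .  .  .  .  .  .  o
      -3 -2 -1  0  1  2  3
```
**Fig. 1.** A vertex component: ports (P), other core points (#), and arms (o).

**Lemma 2.** *The core has independence number 4. Its only independent set of size 4 contains all three ports. It also has an independent set of size 3 that contains no port.*

*Proof.* The core is covered by the four cliques
$$\{(-2,2),(-2,1),(-1,1)\},\quad \{(-1,0)\},\quad \{0,1\}\times\{0,1\},\quad \{0,1\}\times\{-1\}.$$
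An independent set of size 4 therefore contains $(-1,0)$. This forces $(-2,2)$ and $(1,-1)$, and then $(1,1)$. These four points are independent. For the last claim, take $(-2,1)$, $(0,1)$ and $(0,-1)$. □

### 2.2. Connector Components

Connectors consist of straight diagonal pieces and of *bends*, which are rotated copies of $\{(\pm t,t):t=0,1,2,\dots\}$. Both are induced paths.

**Lemma 3.** *A straight diagonal equals its closure, and so does a vertex component with any subset of its arms. The closure of a bend contains at most one further point, namely $(0,1)$.*

*Proof.* For the diagonal $x=y$, the obstacles are the points with $|x-y|\ge3$. Every lattice point off the diagonal is an obstacle or is adjacent to one.

In the other two cases, all lattice points with $\bigl||x|-|y|\bigr|\ge3$ are obstacles, except for $(-3,0)$ in a vertex component. Consider a point with $|x|>|y|$ and $|x|\ge2$. Increasing $|x|$ by one, and decreasing $|y|$ by one if $y\neq0$, gives an adjacent point with $|x|-|y|\ge3$. The same holds with the coordinates exchanged. So the closure lies in the union of the two diagonals and $\{-1,0,1\}^2$, together with $\{-2\}\times\{-1,0,1\}$ in a vertex component.

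A point of a diagonal that is missing from the component is excluded, because the next point outward on that diagonal is an obstacle. In a vertex component, the obstacle $(-3,-1)$ excludes $(-2,-1)$ and $(-2,0)$. In a bend, the obstacles $(\pm2,-1)$ and $(0,-2)$ exclude $(\pm1,0)$ and $(0,-1)$. □

In a bend, the point $(0,1)$ is adjacent exactly to $(0,0)$ and the two neighbors of $(0,0)$. Adding it does not change the independence number.

### 2.3. Assembling the Components

INDEPENDENT SET is NP-hard for planar graphs $G$ of maximum degree 3 [10]. Such a graph can be drawn in polynomial time on a grid of polynomial size, with edges as internally disjoint grid paths [15]. Apply the map $(x,y)\mapsto20(x-y,x+y)$ to the drawing, and let $K$ be the set of lattice points on the image. At each vertex add a core, rotated so that the incident edges run along its arms.

If an edge now has an odd number of points outside the cores, add one more core at the midpoint of one of its grid segments, using the two opposite arms. This core absorbs four points of the edge.

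Centers of cores and bends are at distance at least 10 from each other. Within distance 7 of such a center, $K$ coincides with the corresponding component. A point at distance more than 5 from all centers has at most one straight piece within distance 2. Thus Lemma 3 applies everywhere, and $\alpha(\overline K)=\alpha(K)$.

Contracting each of the $g$ cores to one vertex turns $K$ into a graph $G'$. It arises from $G$ by subdividing every edge an even number of times, say with $2q$ new vertices in total. Hence $\alpha(G')=\alpha(G)+q$, as observed by Poljak [12]. By Lemma 2, a core can always contribute three points, and it can contribute a fourth exactly when no adjacent arm point is used. Therefore
$$\alpha(K)=\alpha(G)+q+3g. \tag{1}$$

### 2.4. Distances above 7/4

**Lemma 4.** *Let $Z\subset\mathbb R^2$ be a set whose points are at distance more than $\frac74$ from each other and from all obstacles. Then $|Z|\le\alpha(K)$.*

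*Proof.* A lattice point within distance $\frac34$ of some $z\in Z$ is at distance more than 1 from every obstacle, so it lies in $\overline K$. In particular, rounding both coordinates of $z$ to nearest integers gives a point $p(z)\in\overline K$.

Suppose that $z\ne z'$ and that $p(z)$ and $p(z')$ are equal or adjacent. After a symmetry we have $z_1'-z_1>\frac74$. This is only possible if
$$p(z)=(a,b),\quad p(z')=(a+1,b'),\quad |b-b'|\le1,\quad z_1<a-\tfrac14,\quad z_1'>a+\tfrac54.$$
So $\overline K$ contains $(a-1,b)$, $(a,b)$, $(a+1,b')$ and $(a+2,b')$.

Horizontal or vertical neighbors occur only in cores and bends, and those of a bend span at most three columns and three rows. The four points therefore lie in a core, which we view as in Figure 1. The vertical version of the pattern does not occur there. Indeed, the only vertical pair in rows 1 and 2 lies in column $-2$, and the vertical pairs in rows $-1$ and 0 lie in columns 0 and 1. The horizontal version occurs only with $(a,b)=(-1,1)$.

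Thus every conflict involves a point $z$ with $p(z)=(-1,1)$ and $-\frac32\le z_1<-\frac54$, in the coordinates of some core. Consider such a point. Since $(-1,2)$ and $(-2,0)$ are not in $\overline K$, we have $|z_2-1|<\frac14$. Any other $z''\in Z$ with $p(z'')\in\{-2,-1\}\times\{0,1,2\}$ would be at distance less than $\frac74$ from $z$, so there is none. This box contains $(-2,1)$ and all its neighbors in $\overline K$. We may therefore redefine $p(z)=(-2,1)$, after which $z$ is in no conflict.

Doing this in every core maps $Z$ injectively onto an independent set of $\overline K$. □

*Proof of Theorem 1.* Fix a rational $\tau\in(0,\frac14)$ with $r(2-\tau)>\frac74$. Take a lattice rectangle that contains $K$ with a margin of 2. Obtain $P$ by removing an open square of side $2\tau$ centered at each obstacle in its interior.

If $\alpha(K)\ge k$, an independent set of $K$ shows that $\mathrm{OPT}(P,k)\ge2-\tau$. No obstacle lies in the interior of $P$, so if $\alpha(K)<k$, Lemma 4 gives $\mathrm{OPT}(P,k)\le\frac74$. An approximation within $r$ distinguishes the two cases, and by (1) it decides INDEPENDENT SET for $G$. □

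## 3. A 5/6 Approximation Algorithm

The central task is the following. Given a finite set $V\subseteq P-1$ of candidate positions, find a $\frac56$-dispersed set that is at least as large as every 1-separated subset of $V$. We use
$$\rho=\tfrac56,\qquad s=1-\rho,\qquad e=(1,1),\qquad \ell(x,y)=\tfrac{x+y}2,\qquad \ell'(x,y)=\tfrac{x-y}2.$$
Let $C=\{w:\ell(w)>0,\ \|w+2se\|<\rho\}$. Both coordinates of a vector in $C$ are less than $\frac12$, and their sum is positive. Hence
$$\|w\|<\tfrac12\quad\text{for all }w\in C. \tag{2}$$
Besides (2), we will only use that $s\le\frac12$, that $\|e\|=\ell(e)=1$, and that $\ell,\ell'$ are independent linear forms bounded in absolute value by the norm.

**Definition 5.** Let $j$ be an integer.

- $T_j$ is the strip $\{6j<\ell\le6j+6\}$, and $S_j$ is the wider strip $\{6j-\frac12<\ell<6j+\frac{13}2\}$.
- $Q_j$ is the convex hull of the incidence vectors of the 1-separated subsets of $V\cap S_j$.
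- A *$j$-link* is a pair $(p,q)$ of points of $V$ with $\ell(p)\le6j<\ell(q)$ and $q-p\in C$. We call $p$ its *tail* and $q$ its *head*. By (2), both lie in $S_{j-1}\cap S_j$.
- The map $\varphi_j$ is given by $\varphi_j(p)=p+s\,t_j(p)\,e$, where $t_j(p)$ is the point of $[-1,1]$ nearest to $6j+3-\ell(p)$.

Suppose that a 1-separated set $X_j\subseteq V\cap S_j$ has been chosen for every $j$. We form $Z_j\subseteq X_j$ as follows.

- Start with $X_j\cap T_j$.
- Delete the heads of $j$-links whose tail is in $X_{j-1}$.
- Add the points of $X_j$ that are heads of $(j+1)$-links whose tail is in $X_{j+1}$.

The map $\varphi_j$ then contracts $Z_j$ toward the middle of its strip, which opens a gap between neighboring strips.

**Algorithm 6.**
*Input:* A finite set $V\subseteq P-1$.
*Output:* A $\rho$-dispersed set.

1. Maximize $\sum_{p\in V}z_p$ subject to the condition that, for every $j$, the restriction of $z$ to $V\cap S_j$ lies in $Q_j$.
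2. Write each restriction as a convex combination of polynomially many 1-separated sets.
3. From these sets, choose one $X_j$ for every $j$ so that $\sum_j|Z_j|$ is maximum.
4. Return $\bigcup_j\varphi_j(Z_j)$.

Only strips that meet $V$ are processed. For all others, $X_j$ is empty.

**Theorem 7.** *Let $P$ be a rectilinear polygonal region, possibly with holes, and let distances be measured in the $L_\infty$ norm. There is a deterministic algorithm that finds $k$ points forming a $d$-dispersed set with*
$$d\ge\tfrac56\,\mathrm{OPT}(P,k).$$
*Its running time is polynomial in the input size, with $k$ written in binary. For large $k$, the output is a list of $O(n^2)$ rectangular grids with at least $k$ points in total.*

The proof uses four lemmas. The first two analyze Algorithm 6.

**Lemma 8.** *For every choice of the sets $X_j$, the points $\varphi_j(p)$ with $p\in Z_j$ lie in $P-\rho$ and are at pairwise distance at least $\rho$.*

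*Proof.* Every point starts in $P-1$ and moves by at most $s$, so it ends in $P-\rho$. For distinct $p,q\in Z_j$,
$$\|\varphi_j(p)-\varphi_j(q)\|\ge\|p-q\|-s\,|\ell(p)-\ell(q)|\ge(1-s)\|p-q\|\ge\rho.$$

Now let $p\in Z_j$ and $q\in Z_{j'}$ with $j<j'$. If $\ell(q)-\ell(p)\ge\frac32$, the images are at distance at least $\frac32-2s\ge\rho$.

Otherwise, put $c=6j+6$. Since $\ell(p)<c+\frac12$ and $\ell(q)>6j'$, we get
$$j'=j+1,\qquad \ell(p)>c-\tfrac32,\qquad c<\ell(q)<c+2.$$
Hence $\varphi_j(p)=p-se$ and $\varphi_{j+1}(q)=q+se$. Suppose that $\|q-p+2se\|<\rho$. There are two cases.

1. If $\ell(p)\le c$, then $(p,q)$ is a $(j+1)$-link with its tail in $X_j$. So $q$ was deleted when $Z_{j+1}$ was formed, a contradiction.
2. If $\ell(p)>c$, then $p$ was added to $Z_j$ because of a link $(p_0,p)$ with $p_0\in X_{j+1}$. Averaging the vectors $q-p+2se$ and $p-p_0+2se$ gives $\|\frac12(q-p_0)+2se\|<\rho$. Also $\ell(q)>c\ge\ell(p_0)$, so $\frac12(q-p_0)\in C$. By (2), the distinct points $q,p_0\in X_{j+1}$ are at distance less than 1, again a contradiction. □

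**Lemma 9.** *Algorithm 6 runs in polynomial time. Its output is at least as large as every 1-separated subset of $V$.*

*Proof.* The incidence vector of any 1-separated subset of $V$ is feasible in Step 1. So it suffices to produce $\sum_pz_p$ points.

Let $L_j(A,B)$ be the number of $j$-links with tail in $A$ and head in $B$. By (2), two tails with a common head are at distance less than 1, so a 1-separated set contains at most one of them. Consequently
$$\sum_j|Z_j|=\sum_j|X_j\cap T_j|+\sum_j\bigl(L_j(X_j,X_{j-1})-L_j(X_{j-1},X_j)\bigr). \tag{3}$$

Draw the sets $X_j$ independently, according to the convex combinations of Step 2. The strips $T_j$ partition the plane, so the first sum on the right has expectation $\sum_pz_p$. Both ends of a $j$-link lie in $S_{j-1}\cap S_j$, so independence gives
$$\mathbb E\,L_j(X_j,X_{j-1})=\sum_{j\text{-links }(p,q)}z_pz_q=\mathbb E\,L_j(X_{j-1},X_j).$$
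The second sum thus has expectation zero. The best choice, made in Step 3, has $\sum_j|Z_j|\ge\sum_pz_p$. By Lemma 8, the images of these points are distinct.

For the running time, sort $V\cap S_j$ by $\ell'$ as $p_1,\dots,p_N$. Build an acyclic network with a source $(0,\emptyset)$ and nodes $(i,A)$, where $A$ is a 1-separated subset of
$$\{p_t:t\le i,\ \ell'(p_t)>\ell'(p_i)-1\}.$$
Such a set lies in a parallelogram of fixed size. So $|A|$ is bounded by a constant, and there are polynomially many nodes.

An arc leaving $(i-1,A)$ either skips $p_i$ or takes it. Taking it is allowed if $A\cup\{p_i\}$ is 1-separated. The arc then forgets all points $p$ with $\ell'(p)\le\ell'(p_i)-1$, which are at distance at least 1 from all later points.

Paths from the source to level $N$ correspond exactly to the 1-separated subsets of $V\cap S_j$. Hence $Q_j$ is the image of the polytope of unit flows, where $z_{p_i}$ is the total flow on the arcs that take $p_i$. Step 1 is therefore a linear program of polynomial size, and Step 2 is a decomposition of flows into paths. Each term of (3) involves at most two consecutive strips, so Step 3 is solved by dynamic programming. □

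The next lemma supplies candidates. Its second part is equation (2) of [4].

**Lemma 10.** *Let $P$ be rectilinear.*

(a) *If there is a 1-dispersed set of $k$ points, then there is one in which every coordinate equals $\xi+i$. Here $\xi$ is the corresponding coordinate of some vertex of $P$, and $i$ is an integer with $|i|\le k$.*

(b) *$\mathrm{OPT}(P,k)=\Delta/m$, where $\Delta$ is a difference of two $x$-coordinates or of two $y$-coordinates of vertices, and $m\in\{2,\dots,k+1\}$.*

*Proof.* Take a $d$-dispersed set. Each of its points lies at least $d$ to the left of, to the right of, above, or below each other point and each entire edge of $P$. Fix one valid alternative for every such pair. This gives a system of inequalities of the forms
$$u-u'\ge d,\qquad u\ge\xi+d,\qquad u\le\xi-d$$
in the coordinates of the points.

Every solution, for any value $d'>0$ in place of $d$, is $d'$-dispersed. Indeed, when we move linearly from the given solution to the new one, no point meets $\partial P$.

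For (a), take a vertex of the solution polytope for $d=1$. Each coordinate is tied to some $\xi$ by a chain of at most $k$ tight inequalities, since otherwise a group of coordinates could be shifted in both directions.

For (b), start from an optimal set. The system consists of difference constraints, and it has no cycle among the variables alone. It is therefore solvable exactly when each chain from some $\xi$ through $m-1$ variables to some $\xi'$ satisfies $\xi'-\xi\ge md$. By optimality, one of these conditions holds with equality. □

The last lemma removes the dependence on the magnitude of $k$. As in [4], long stretches of the region are filled directly.

**Lemma 11.** *Let $P$ be rectilinear and $0<\varepsilon\le\frac12$. Put $\Lambda=\lceil9/\varepsilon\rceil$ and $k_0=(1+2/\varepsilon)(2n\Lambda)^2$. Suppose that $k\ge k_0$ and that a 1-dispersed set $X$ of $k$ points exists. Then we can find, in polynomial time, a $(1-\varepsilon)$-dispersed union of $O(n^2)$ rectangular grids with at least $k$ points.*

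*Proof.* The values $\xi\pm1$, for the $x$-coordinates $\xi$ of the vertices, cut the $x$-axis into open intervals. Call a bounded one *wide* if its length $\lambda$ is at least $\Lambda$.

Over a wide interval $I$, the set $P-1$ is a product $I\times J$, where $J$ is a union of $O(n)$ closed intervals. Choose a 1-separated set $Y\subseteq J$ greedily from below. It consists of $O(n)$ arithmetic progressions, and the intervals $[y,y+1)$ with $y\in Y$ cover $J$. Thus $X$ has at most $(\lambda+1)|Y|$ points over $I$.

Place copies of $Y$ in columns $1-\varepsilon$ apart, keeping distance 1 from both ends of $I$. The number of columns is at least
$$(\lambda-2)(1+\varepsilon)\ge(1+\tfrac\varepsilon2)(\lambda+1).$$

Remove the open slabs over the wide intervals from $P-1$. Treat the wide intervals of the $y$-axis in the same way in what remains. Points placed in different slabs are at distance at least 1.

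The part of $P-1$ outside all wide slabs is covered by $(2n\Lambda)^2$ half-open unit squares, each holding at most one point of $X$. So we have placed at least $(1+\frac\varepsilon2)\bigl(k-(2n\Lambda)^2\bigr)\ge k$ points. □

*Proof of Theorem 7.* To test a value $d$, scale it to 1 and put $\varepsilon=\frac16$. If $k\ge k_0$, apply the construction of Lemma 11. Otherwise $k=O(n^2)$. In that case, let $V$ consist of the $O(n^2k^2)$ positions from Lemma 10(a) that lie in $P-1$, and run Algorithm 6.

The test *succeeds* if it produces at least $k$ points. These are then $\frac56d$-dispersed at the original scale. By Lemmas 8–11, the test succeeds whenever $d\le\mathrm{OPT}(P,k)$.

The search over $d$ follows [4]. Consider each of the $O(n^2)$ positive differences $\Delta$ for which the test succeeds at $\Delta/(k+1)$. Use binary search to find an $m$ such that the test succeeds at $\Delta/m$, and either $m=2$ or the test fails at $\Delta/(m-1)$. This does not require the test to be monotone.

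By Lemma 10(b), $\mathrm{OPT}(P,k)=\Delta/m^*$ for one of these differences. For that difference all tests with $m\ge m^*$ succeed, so the search returns some $m\le m^*$. The largest successful value is therefore at least $\mathrm{OPT}(P,k)$. In total we perform $O(n^2\log(k+1))$ tests, each in polynomial time. □

## 4. Other Variants

### 4.1. General Polygons and Other Norms

Algorithm 6 uses the shape of $P$ only through the set $V$, and it applies to any norm for which (2) can be arranged.

**Theorem 12.** *For arbitrary polygonal regions with holes and any $\varepsilon>0$, dispersion with boundaries can be approximated within*

- *$\frac56-\varepsilon$ for $L_\infty$ or $L_1$ distances, and*
- *$\frac{8-\sqrt{13}}6-\varepsilon$ for Euclidean distances, where $\frac{8-\sqrt{13}}6>0.7324$.*

*The running time is polynomial in the input size, in $k$, and in $1/\varepsilon$.*

*Proof.* A linear map reduces $L_1$ to $L_\infty$. For the Euclidean norm, take $e=(0,1)$, $\ell(x,y)=y$ and $\ell'(x,y)=x$. Let $\rho$ be a rational number slightly below $(8-\sqrt{13})/6$, which is the smaller root of $\rho^2-4(1-\rho)^2=\frac14$. Every $w\in C$ then satisfies
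$$\|w\|^2<\rho^2-4s^2-4s\,\ell(w)<\tfrac14.$$
So (2) holds, and Lemmas 8 and 9 remain valid.

It remains to find candidates for a tested value $d$, scaled to 1. The set $P-1$ is a compact union of faces of an arrangement of $O(n)$ lines and circles. The lexicographically smallest point of each of its components is a vertex of the arrangement or the leftmost point of a circle. Call these $O(n^2)$ vertices and leftmost points *anchors*.

If a 1-dispersed set of $k$ points exists, then one exists within distance $k$ of the anchors. This is clear if every component stays within distance $k$ of its smallest point. Otherwise, some component contains points at distances $0,1,\dots,k-1$ from its smallest point, and these form such a set.

Rounding this set to the grid $\delta\mathbb Z^2$, for a small rational $\delta>0$, makes it $(1-2\delta)$-dispersed. Compute the anchors to within distance 1. Let $V$ consist of the grid points of $P-(1-2\delta)$ within distance $k+2$ of the computed points, so that $|V|=O(n^2k^2/\delta^2)$. Algorithm 6, run with unit length $1-2\delta$, returns at least $k$ points that are $\rho(1-2\delta)$-dispersed.

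Finally, $|\log\mathrm{OPT}(P,k)|$ is bounded by a polynomial in the input size. Testing all powers of $1+\delta$ in this range gives the factor $\rho(1-2\delta)/(1+\delta)$. Take $\delta$ to be a small multiple of $\varepsilon$. □

### 4.2. Regions with Few Holes

The regions in Theorem 1 have many holes, and some assumption of this kind is necessary. As in Baker's method [3], we exploit that a planar structure of small depth has small treewidth. We use the following result of Demaine et al. [2]: if every vertex of a planar graph is within distance $R$ of one of $t$ given vertices, then the graph has treewidth $O(R\sqrt t)$.

**Theorem 13.** *For rectilinear regions with $h$ holes, $L_\infty$ distances and $0<\varepsilon\le\frac12$, dispersion with boundaries can be approximated within $1-\varepsilon$ in time*
$$2^{O(\sqrt{h+1}\,\varepsilon^{-1}\log\varepsilon^{-1})}$$
*times a polynomial in the input size. Here $k$ is written in binary, and the output is represented as in Theorem 7. In particular, there is a polynomial-time approximation scheme for $h=O(\log^2n)$.*

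*Proof.* We use the search from Theorem 7, so it suffices to give a test for $d=1$. By Lemma 11 we may assume $k<k_0$. Let $V$ be the set of positions from Lemma 10(a) that lie in $P-1$.

Put $R=\lceil2/\varepsilon\rceil$. Partition the plane into half-open unit *cells*, grouped into *blocks* of $R\times R$ cells. Call a block *full* if its closure lies in $P$. In each full block that meets $V$, place an $R\times R$ grid at distance 1 from the sides of the block. Its spacing is $(R-2)/(R-1)\ge1-\varepsilon$. No 1-separated set has more points in this block.

Round the coordinates of the remaining candidates down to multiples of $1/R$, obtaining a set $V'\subseteq P-(1-\varepsilon)$. This keeps each point in its cell and preserves 1-separation. A maximum 1-separated subset of $V'$, together with the grids, therefore completes the test. We show how to find such a subset.

Let $\mathcal Q$ be the set of cells that meet $V'$. Each of them contains a point of $P-1$, so its closure lies in $P$. The corners and sides of these cells form a plane graph $H\subseteq P$. Add one vertex for each face of $H$, joined to all corners on that face, and call the resulting planar graph $\Gamma$.

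Each of the $h+1$ components of $\mathbb R^2\setminus P$ lies in a single face of $H$. Mark these faces. A cell of $\mathcal Q$ lies in a block that is not full. So at most $2R$ steps between cells with a common side lead from it to a cell whose interior meets $\mathbb R^2\setminus P$, and hence lies in a marked face. Each step stays in the same face or passes to a face at distance 2 in $\Gamma$. Thus every vertex of $\Gamma$ is within distance $4R+2$ of a marked face.

It follows that $\Gamma$ has treewidth $O(R\sqrt{h+1})$. Since $\Gamma$ is planar, a tree decomposition of this order can be found in polynomial time [13]. In each bag, keep the faces that are cells of $\mathcal Q$, drop the other faces, and replace every corner by the at most four cells of $\mathcal Q$ incident to it. The result is a tree decomposition of width $O(R\sqrt{h+1})$ for the graph on $\mathcal Q$ in which touching cells are adjacent.

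Points at distance less than 1 lie in the same cell or in touching cells. Each cell is either left empty or receives one of at most $R^2$ points of $V'$. Dynamic programming over the decomposition, with $(R^2+1)^{O(R\sqrt{h+1})}$ states per bag, finds the required subset. □

## 5. Conclusions

For rectilinear regions with $L_\infty$ distances, the best factor achievable in polynomial time lies between $\frac56$ and $\frac78$, unless P = NP. Previously it was known to lie between $\frac23$ and $\frac{13}{14}$. Like the algorithm of [4], ours has a running time of very high degree, and we do not claim that it is faster.

The constant $\frac56$ is a natural limit for joining solutions along a prescribed line. In a narrow diagonal corridor, two conflicting positions may be $\frac12$ apart, while each can retreat by only $\frac16$. A better algorithm would have to treat such corridors separately. We expect that this is possible, but have no proof.

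**Conjecture 14.** *For rectilinear regions and $L_\infty$ distances, every fixed factor below $\frac78$ can be achieved in polynomial time.*

The Euclidean factor in Theorem 12 uses only the slack given by the triangle inequality at the boundary, and it may well be improvable.
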